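# THE EXACT PHOTON COST OF MAKING THE ANSCOMBE TRANSFORM GAUSSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Anscombe transform makes the noise in Poisson inverse problems, such as low-rank matrix recovery, approximately Gaussian. We determine how much light must be given up for a randomized transform to make it Gaussian in total variation. If a count has unknown mean at least $\lambda$ and a fraction $\epsilon$ of the flux is sacrificed, the least possible error is $\epsilon^{(\pi^2/24+o(1))\epsilon^3\lambda}$, as $\epsilon\to0$ and $\epsilon^3\lambda\to\infty$. The same law governs the conversion of Gaussian data into counts. For $N\to\infty$ independent counts, the lost fraction and the error can both vanish if and only if $\lambda/\log N\to\infty$. When also $\lambda=N^{o(1)}$, we find the critical loss, including its leading constant. As an application, matrix recovery from random flux-preserving masks lies between two linear Gaussian problems with asymptotically equal noise levels. This holds when the total flux is known, is much larger than $N\log N$, and is not concentrated on a few entries.

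***Index Terms***— Anscombe transform, Poisson noise, low-rank matrix recovery, Le Cam deficiency, moment problem

## 1. INTRODUCTION

In Poisson Low-Rank Matrix Recovery (LRMR), a non-negative matrix $\boldsymbol M$ of low rank is to be estimated from $N$ photon counts $\boldsymbol y\sim\mathrm{Poisson}(\boldsymbol{\mathcal A}(\boldsymbol M))$. The operator $\boldsymbol{\mathcal A}$ describes an optical system, so it is non-negative and cannot create light [1, 2]. Much more is known about the corresponding problem with Gaussian noise [3]. The usual bridge between the two is the Anscombe transform (AT) [4]: the square root of a count with large mean $\gamma$, after a small offset, is roughly $\mathcal N(\sqrt\gamma,1/4)$.

Bohra and Rajwade [5] built a convex LRMR estimator on the AT. They point out that treating the transformed data as Gaussian would not be rigorous, and they work instead with two moments of the residual. Their tuning parameter is conservative, and their error bound grows with $N$. This leaves a basic question. Can counts be processed so that Gaussian theory applies to them as it stands, and at what cost in light?

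Previous work gives partial answers. For deterministic transforms, stabilizing the variance and removing the skewness are conflicting goals [6]. Randomized transforms that lose no flux are the subject of asymptotic equivalence theory [7, 8, 9]. The sharp rate of Ray and Schmidt-Hieber [10] corresponds to an error of order $\sqrt{N/\lambda}$ for $N$ bins with $\lambda$ photons each. It is small only when *each* detector collects many more photons than there are detectors. At the other extreme, the classical Poisson mixture formula for the non-central chi-square law turns a count into exactly $|\mathcal N(\sqrt\gamma,1/2)|$, which wastes half of the light. Lou, Bresler and Pananjady [11, 12] construct very accurate conversions between several other noise models by repairing signed kernels. For Gaussian sources, their guarantees allow a polylogarithmic loss of signal-to-noise ratio.

We allow a vanishing loss of flux and find the optimal trade-off with accuracy. As in [11, 12], we begin with a formal kernel that is exact but not positive. Its cumulant generating function is nearly a cubic polynomial, which by Marcinkiewicz's theorem [13] belongs to no probability law. Using weighted potential theory [14], we find how many of its moments a probability law can share. Moment matching, a familiar statistical tool [15], then gives both the transform and the lower bound.

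Our contributions are the following:

1. We find the optimal error exponent, with its constant $\pi^2/24$, for converting a Poisson count into its Anscombe Gaussian and back when the flux loss is small.
2. We show that $\lambda\gg\log N$ photons per detector are necessary and sufficient for conversion with vanishing loss. For $\lambda=N^{o(1)}$ we locate the critical loss. The lower bounds cover transforms that process all measurements jointly.
3. We extend the forward conversion to Poisson-Gaussian noise with known read-out variance. Under the conditions of Theorem 3.3, we also reduce the Poisson sensing model of [2, 5] to the linear Gaussian model of [3], and conversely.

## 2. SENSING OPERATOR AND NOISE MODELS

Let $\boldsymbol M\in\mathbb R_+^{d_1\times d_2}$ have total flux $I=\|\boldsymbol M\|_{1,1}$. The counts are independent, with means $\gamma_i=[\boldsymbol{\mathcal A}(\boldsymbol M)]_i=\langle\boldsymbol A_i,\boldsymbol M\rangle$. The symbol $\succeq$ denotes entrywise inequality, and $\boldsymbol g$ is a standard Gaussian vector.

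Most of our results hold for arbitrary masks $\boldsymbol A_i\succeq\boldsymbol 0$. The particular operator of [2, 5] has

$$\boldsymbol A_i=\frac{\boldsymbol B_i}{2\sqrt N}+\frac{\boldsymbol 1_{d_1\times d_2}}{2N},\tag{1}$$

where the entries of the $\boldsymbol B_i$ are independent and uniform on $\{\pm1/\sqrt N\}$. We write $\boldsymbol{\mathcal B}$ for the operator with masks $\boldsymbol B_i$.

A *kernel* is a randomized map that does not depend on the unknown means. Let $P_{\boldsymbol\gamma}$ be the law of the counts, and let $G^{\pm\epsilon}_{\boldsymbol\gamma}$ be the law of $\sqrt{\boldsymbol\gamma}+\frac12\sqrt{1\pm\epsilon}\,\boldsymbol g$. After rescaling, this is the ideal Anscombe model with the flux divided by $1\pm\epsilon$. The best errors in the forward and reverse directions are the Le Cam deficiencies

$$\delta_N^+(\lambda,\epsilon)=\inf_K\sup_{\boldsymbol\gamma\succeq\lambda}\mathrm{TV}(KP_{\boldsymbol\gamma},G^{+\epsilon}_{\boldsymbol\gamma}),\qquad
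\delta_N^-(\lambda,\epsilon)=\inf_K\sup_{\boldsymbol\gamma\succeq\lambda}\mathrm{TV}(KG^{-\epsilon}_{\boldsymbol\gamma},P_{\boldsymbol\gamma}).$$

Here $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. We also use the Hellinger distance, defined by $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $H^2/2\le\mathrm{TV}\le H$, and $H^2$ is subadditive over products.

## 3. THEORETICAL RESULTS

We treat one measurement first, then $N$ measurements, and finally matrix recovery. All proofs are in the supplemental material that follows the references.

**Theorem 3.1.** *Fix $\eta>0$. If $\epsilon$ is sufficiently small and $\epsilon^3\lambda$ is sufficiently large, the following hold for $N=1$ in each of the two directions.*

1. *There is a kernel, depending only on $\epsilon$ and $\eta$, whose Hellinger error is at most $\epsilon^{(\pi^2/24-\eta)\epsilon^3\gamma}$ for every $\gamma\ge\lambda$.*
2. *Every kernel has total variation error at least $\epsilon^{(\pi^2/24+\eta)\epsilon^3\lambda}$ for some $\gamma\in[\lambda,2\lambda]$.*

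*Consequently, as $\epsilon\to0$ and $\epsilon^3\lambda\to\infty$,*

$$\log\frac1{\delta_1^\pm(\lambda,\epsilon)}=\Big(\frac{\pi^2}{24}+o(1)\Big)\,\epsilon^3\lambda\log\frac1\epsilon .$$

**Theorem 3.2.** *Let $N\to\infty$, with $\lambda$ depending on $N$. The following hold for either sign.*

1. *Suppose that $\lambda/\log N\to\infty$ and $\lambda=N^{o(1)}$, and define*
$$\epsilon_*=\left(\frac{36\log N}{\pi^2\lambda\log(\lambda/\log N)}\right)^{1/3}.$$
*For fixed $s$, the error $\delta_N^\pm(\lambda,s\epsilon_*)$ tends to $0$ if $s>1$ and to $1$ if $0<s<1$.*
2. *For an arbitrary sequence $\lambda$, there exists a sequence $\epsilon\to0$ with $\delta_N^\pm(\lambda,\epsilon)\to0$ if and only if $\lambda/\log N\to\infty$.*

**Theorem 3.3.** *Let $\lambda$ and $\epsilon_*$ be as in part 1 of Theorem 3.2, let $\epsilon=4\epsilon_*$, and let $N$ be large. Each conversion below is achieved with total variation error at most $1/N$ by a kernel that acts on each measurement separately.*

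1. *Let $\boldsymbol{\mathcal A}$ be any non-negative operator, and let $\sigma\ge0$ be known. For all $\boldsymbol M\succeq\boldsymbol0$ with $\boldsymbol{\mathcal A}(\boldsymbol M)+\sigma^2\succeq\lambda$, the data $\mathrm{Poisson}(\boldsymbol{\mathcal A}(\boldsymbol M))+\sigma\boldsymbol g$ can be converted into $\sqrt{\boldsymbol{\mathcal A}(\boldsymbol M)+\sigma^2}+\frac12\sqrt{1+\epsilon}\,\boldsymbol g$. The output $\boldsymbol z$ is non-negative.*
2. *Let $\boldsymbol{\mathcal A}$ be the operator (1), let $I\ge2N\lambda$ be known, and define*
$$\boldsymbol w^\pm=\boldsymbol{\mathcal B}(\boldsymbol M)+\sqrt{2(1\pm\epsilon)I}\;\boldsymbol g .$$
*For all $\boldsymbol M\succeq\boldsymbol0$ with $\|\boldsymbol M\|_{1,1}=I$ and $\|\boldsymbol M\|_F\le I/\sqrt\lambda$, the counts $\boldsymbol y\sim\mathrm{Poisson}(\boldsymbol{\mathcal A}(\boldsymbol M))$ can be converted into $\boldsymbol w^+$, and $\boldsymbol w^-$ can be converted into $\boldsymbol y$. The error refers to the joint law of the masks and the data.*

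**Remarks:**

1. In Theorem 3.3, $\lambda$ is only a lower bound, so arbitrarily bright scenes are included. The condition on $\|\boldsymbol M\|_F$ holds whenever no entry carries more than a fraction $1/\lambda$ of the light.

2. Take any class of matrices allowed in part 2 and any loss with values in $[0,1]$. Up to $1/N$, the Poisson minimax risk lies between the Gaussian minimax risks at noise variances $2(1-\epsilon)I$ and $2(1+\epsilon)I$. Lower bounds therefore transfer as well as upper bounds.

3. For example, suppose that $\boldsymbol M$ has rank $r$ and $\boldsymbol{\mathcal B}$ has restricted isometry constant $\delta_{4r}\le0.4$. With high probability, the matrix Dantzig selector has squared error $O(rd)$ times the noise variance, where $d=\max(d_1,d_2)$ [3]. Applied to the converted counts, it gives $\|\widehat{\boldsymbol M}-\boldsymbol M\|_F/I=O(\sqrt{rd/I})$. The bound in [5] is of order $\sqrt{N/I}$.

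4. Part 1 is a Gaussian counterpart of the generalized AT [16], and it calibrates the estimator of [5]. The constraint $\|\boldsymbol z-\sqrt{\boldsymbol{\mathcal A}(\boldsymbol M)+\sigma^2}\|_2^2\le\frac{1+\epsilon}4q$ is convex in $\boldsymbol M$. If $q$ is the $p$-quantile of $\chi^2_N$, the true matrix satisfies it with probability within $1/N$ of $p$.

5. Low rank does not reduce the cost in general. Consider the flux-preserving operator that sums each row over $r$ disjoint blocks of columns, so that $N=rd_1$. Matrices of rank at most $r$ then produce every mean vector, and Theorem 3.2 is sharp for this LRMR problem.

6. Optimality is claimed only in Theorems 3.1 and 3.2, which concern pure Poisson noise. The results are asymptotic, and our $o(1)$ terms decay slowly. We report no numerical experiments.

## 4. CONCLUSION

A randomized version of the AT makes Poisson measurements jointly Gaussian at a vanishing cost in light exactly when the guaranteed mean count per detector is much larger than $\log N$. For subpolynomial counts we have determined that cost to leading order, in both directions. The optimal constant under read-out noise and the exact exponent for fixed $\epsilon$ remain open.

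## SUPPLEMENTAL MATERIAL

The letters $C,c$ denote positive constants. They may depend on parameters declared fixed, but not on $\epsilon,n,L$ or $S$. Put $\alpha_*=\pi^2/96$.

### S1. The moment threshold for a cubic exponent

For $L>0$, define a linear functional $\mathcal L$ on polynomials by

$$\sum_{j\ge0}\mathcal L[u^j]\frac{(Lz)^j}{j!}=e^{L(z^2/2+z^3/6)}.$$

**Lemma S1.** *Fix $\alpha>0$ and let $L$ be large.*

*(a) If $\alpha<\alpha_*$, some probability measure on $[-2,2]$ agrees with $\mathcal L$ on all polynomials of degree at most $2\alpha L$.*

*(b) If $\alpha>\alpha_*$, there is a real polynomial $q$ of degree at most $\alpha L$ with $\mathcal L[q^2]\le-1$, whose coefficients have absolute sum at most $e^{CL}$.*

*Proof.* **The weight.** We use the variable $x=u+1/2$ and set $\beta=(2L^2)^{1/3}$. The Airy function satisfies $\int e^{sy}\mathrm{Ai}(y)\,dy=e^{s^3/3}$ for $\Re s>0$ [17]. Hence

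$$\mathcal L[p]=\int p\,w\,dx,\qquad w(x)=\beta\,\mathrm{Ai}(\beta x)\,e^{L(x-1/6)}.$$

The function $\mathrm{Ai}$ is bounded and is of order $(1+y)^{-1/4}e^{-2y^{3/2}/3}$ for $y\ge0$. Its two largest zeros are $-2.33\ldots$ and $-4.08\ldots$ [17]. Define

$$Q(x)=\tfrac{2\sqrt2}3x_+^{3/2}-x+\tfrac16,\qquad J=[-1/\beta,2],\qquad J'=[-3.5/\beta,-2.5/\beta].$$

Then

$$|w|\le CLe^{-LQ}\text{ on }\mathbb R,\qquad w\ge ce^{-LQ}\text{ on }J,\qquad w\le-ce^{-LQ}\text{ on }J'.\tag{2}$$

**The potential.** Let $x_*=\pi^2/8$, and let $\omega_s$ be the arcsine law on $[0,x_*s^2]$. The measure $\mu(dy)=\frac12\int_0^1y\,\omega_s(dy)\,ds$ has mass $x_*/12=\alpha_*$. Its density on $[0,x_*]$ is the bounded function $\frac1{2\pi}\sqrt{y/x_*}\operatorname{arcosh}\sqrt{x_*/y}$. For $z\notin[0,x_*]$,

$$2\int\frac{\mu(dy)}{z-y}=\int_0^1\Big(1-\frac{x_*s^2}z\Big)^{-1/2}ds-1=\sqrt{\frac z{x_*}}\arcsin\sqrt{\frac{x_*}z}-1 .$$

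This function is bounded. As $z\to x\in[0,x_*]$, its real part tends to $\frac\pi2\sqrt{x/x_*}-1=Q'(x)$.

Thus, for a suitable constant $W_0$, the function $W(z)=W_0+2\int\log|z-y|\,\mu(dy)$ is Lipschitz on $\mathbb C$, is $C^1$ on $\mathbb R$, and equals $Q$ on $[0,x_*]$. On either side of this interval $W$ is strictly concave, while $Q$ is convex and $C^1$. Therefore

$$Q-W\ge0\text{ on }\mathbb R,\qquad Q-W=o(|x|)\text{ as }x\uparrow0,\qquad Q-W\ge c|x|\text{ for }|x|\ge2.\tag{3}$$

**Part (a).** Let $p\ne0$ have degree at most $2\alpha L$ and be non-negative on $J$. Scale it so that $\max_{[0,x_*]}pe^{-LQ}=1$, attained at $\bar x$.

Let $\mathfrak g$ be the Green function of $\mathbb C\setminus[0,x_*]$ with pole at infinity. The function $\log|p|-LW+2(\alpha_*-\alpha)L\mathfrak g$ is subharmonic off the interval, bounded above at infinity, and non-positive on the interval. By the maximum principle,

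$$|p|\le e^{LW-2(\alpha_*-\alpha)L\mathfrak g}\quad\text{on }\mathbb C.\tag{4}$$

In particular, $|p(z)|\le Cp(\bar x)$ for $|z-\bar x|\le1/L$. Cauchy's estimate gives $p\ge p(\bar x)/2$ at real points within $c/L$ of $\bar x$. So $\int_Jpw\ge c/L$.

On $\mathbb R\setminus J$ we have $\mathfrak g\ge c\beta^{-1/2}$. By (2)–(4), $\int_{\mathbb R\setminus J}|pw|\le CLe^{-cL^{2/3}}$. Hence $\mathcal L[p]>0$.

Since $\mathcal L[1]=1$, the M. Riesz extension theorem gives a representing probability measure on $J$. In the variable $u$, its support lies in $[-2,2]$.

**Part (b).** For $1\le j\le\lfloor\alpha_*L\rfloor$, choose $y_j$ with $L\mu([0,y_j])=j$. Put $q_0(x)=e^{LW_0/2}\prod_j(x-y_j)$. The distribution functions of $\sum_j\delta_{y_j}$ and $L\mu$ differ by at most $1$.

For $|x|\le2$, the function $y\mapsto\log\max(|x-y|,1/L)$ has supremum norm and variation $O(\log L)$ on $[0,x_*]$. Its integrals against the two measures therefore differ by $O(\log L)$. Removing the truncation can only lower the sum, changes the integral against $L\mu$ by $O(1)$, and has no effect if $x\in J'$. For $|x|>2$, the function $\log|x-y|$ is bounded below and has bounded variation, so the sum exceeds the integral by at most $C$. Thus

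$$q_0^2\le L^Ce^{LW}\text{ on }\mathbb R,\qquad q_0^2\ge L^{-C}e^{LW}\text{ on }J'.$$

Fix a small $\zeta\le(\alpha-\alpha_*)/2$. With $T_k$ the Chebyshev polynomial, put

$$q_1(x)=T_{\lfloor\zeta L\rfloor}\Big(1+\frac{(2\beta)^{-2}-(x+3/\beta)^2}9\Big).$$

We have $|q_1|\le1$ on $[-2,2]\setminus J'$ and $|q_1|\le e^{2\zeta L|x|}$ for $|x|\ge2$. On the middle half of $J'$ we have $q_1\ge\frac12e^{cL^{1/3}}$.

Let $q=q_0q_1$. If $\zeta$ is small enough, (2) and (3) give

$$\int_{\mathbb R\setminus J'}q^2|w|\le L^C,\qquad\int_{J'}q^2w\le-e^{cL^{1/3}-o(L^{1/3})}.$$

So $\mathcal L[q^2]\le-1$. The degree and coefficient bounds follow from the formulas for $q_0$ and $q_1$. ∎

### S2. Linear moment matching near a Gaussian

Let $\mathcal H$ be the space of functions continuous on $|z|\le2$ and analytic inside, with the supremum norm.

**Lemma S2.** *For large $S$ there is a linear map $\Pi_S:\mathcal H\to L^1[-S/2,S/2]$, of norm at most $e^{CS}$, with the following properties.*

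*(a) $\int u^j\,\Pi_SF(u)\,du=F^{(j)}(0)$ for all $F\in\mathcal H$ and $0\le j\le S/160$.*

*(b) Suppose that $F=e^{Sh}$, where $h\in\mathcal H$ is real on the real axis, $h(0)=h'(0)=0$ and $|h''-1|\le1/10$. Then $\Pi_SF$ is a probability density.*

*Proof.* Define

$$k(u)=\frac1{2\pi i}\int_{-i}^iF(w)e^{-wu}dw,\qquad E(z)=F(z)-\int_{-S/2}^{S/2}e^{zu}k(u)\,du .$$

Let $m=\lfloor S/160\rfloor$ and $E_*=\max_{|z|\le1/40}|E(z)|$. Let $r$ be the polynomial of degree at most $m$ on $[-S/4,S/4]$, extended by zero, with $\int u^jr=E^{(j)}(0)$ for $j\le m$.

Cauchy's estimate gives $|\int(4u/S)^jr|\le(160j/S)^jE_*\le E_*$. The coefficients of the $l$-th Legendre polynomial have absolute sum at most $3^l$. Expanding $r$ in these polynomials gives

$$|r|\le(m+1)^23^mE_*\le e^{S/100}E_*.$$

Set $\Pi_SF=k\,1_{[-S/2,S/2]}+r$. Linearity, the norm bound and (a) follow.

For (b), note that $k$ and $r$ are real and that $\Re h(x+iy)\le0.55x^2-0.45y^2$. We have

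$$\int_{-S/2}^{S/2}e^{zu}k(u)\,du=\frac1{2\pi i}\int_{-i}^iF(w)\,\frac{e^{(z-w)S/2}-e^{-(z-w)S/2}}{z-w}\,dw .$$

Take $|z|\le1/40$ off the imaginary axis. Move the path for the first term to the right half of the boundary of $[-\frac12,\frac12]\times[-1,1]$, and that for the second term to the left half. The residue contributes $F(z)$. On the new paths $|F(w)|e^{-|\Re w|S/2}\le e^{-0.1125S}$, while $|e^{\pm zS/2}|\le e^{0.0125S}$. So $E_*\le Ce^{-S/10}$ and $|r|\le Ce^{-0.09S}$.

For $|u|\le S/2$, choose a real $\theta$ with $h'(\theta)=u/S$. Then $|\theta|\le5/9$ and

$$Sh(\theta)-\theta u\ge-\frac{u^2}{1.8S}\ge-0.14S.$$

Move the path defining $k(u)$ to $\theta+i[-1,1]$. The horizontal pieces contribute $O(e^{-0.45S})$. On the vertical piece, the real part of the exponent at height $y$ is at least $0.45Sy^2$ below its value at $\theta$. Also $h'''$ is uniformly bounded there. Laplace's method gives

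$$k(u)\ge cS^{-1/2}e^{-u^2/(1.8S)}>0.$$

For $|u|\le S/4$ this exceeds $e^{-0.04S}>|r|$. So $\Pi_SF\ge0$, and its integral is $F(0)=1$. ∎

### S3. The randomized transform

From now on, $o(1)$ refers to $\epsilon\to0$ and $D\to\infty$, where

$$D=\epsilon^3n,\qquad\ell=\log(1/\epsilon),\qquad\tau=\epsilon^{3/2},\qquad\theta_0=\tau\ell^{3/4}.$$

A quantity is *negligible* if it is $O(e^{-cD\ell^{3/2}})$. Powers of $n$ and factors $e^{CD}$ are $e^{o(D\ell)}$, so they preserve negligibility.

Consider a family of pairs $(X,Z)$ of real random variables, the source and the target, with $n=\mathbb EX$ unknown. Let $a,b$ be known functions, analytic on a fixed disc about $0$ and real on the real axis, with $a(0)=b(0)=0$ and $a'(0)=1$. Put $\Lambda_x(t)=xa(t)+b(t)$. Assume the following, uniformly over the family.

- **(A1)** On the disc, $a=O(1)$, while $b$ and the cumulant generating functions of $X$ and $Z$ are analytic and $O(n)$. Both variances are $(1+o(1))n$.
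- **(A2)** $\mathbb Ee^{tZ}=\mathbb Ee^{\Lambda_X(t)}$ near $t=0$.
- **(A3)** $\Lambda_n''(0)=(1+o(1))\epsilon n$ and $|\Lambda_n'''(0)|\ge cn$.
- **(A4)** The targets are all Poisson, all Gaussian, or all squares of $\mathcal N(\sqrt n,(1+\epsilon)/4)$ variables.

Set $L=(\epsilon n)^3/\Lambda_n'''(0)^2$, which is of order $D$.

**Lemma S3.** *Fix $0<\alpha<\alpha_*$. There is one kernel for the whole family that maps $X$ to within Hellinger distance $\epsilon^{\alpha L}$ of $Z$, whenever $\epsilon$ is small and $D$ is large.*

*Proof.* **Construction.** Fix $\alpha'<\alpha_*$ and $\zeta>0$ such that $\alpha''=\alpha'(1-\zeta)^3>\alpha$. Let $\rho=R\epsilon$, with $R$ a large fixed constant. Given $X=x$, proceed as follows.

1. Draw $\nu\sim\mathrm{Poisson}(x_+)$. Put $v=(1-\zeta)\epsilon\nu$, $\kappa=\Lambda_\nu'''(0)$ and $L_\nu=v^3/\kappa^2$.
2. Draw $u$ from the law in Lemma S1(a), with parameters $L_\nu$ and $\alpha'$, and put $U_1=v^2u/\kappa$. Its moment generating function $\Psi_\nu(t)$ agrees with $e^{vt^2/2+\kappa t^3/6}$ through order $2\alpha'L_\nu$.
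3. Put $S=\zeta\epsilon\nu\rho^2$ and $F_{\nu,x}(z)=e^{g(\rho z)}$, where
$$g(t)=\Lambda_x(t)-\Lambda_x'(0)t-(v+\epsilon^2\nu)t^2/2-\kappa t^3/6.$$
Independently draw $U_2$ so that $\rho U_2$ has density $\Pi_SF_{\nu,x}$.
4. Output a Gaussian variable with mean $\Lambda_x'(0)+U_1+U_2$ and variance $\epsilon^2\nu$. For a Poisson target, output an integer with probability proportional to this Gaussian density.

If a step is undefined, output $0$.

Call $x$ or $\nu$ *good* if it lies within $\epsilon^{5/4}n$ of $n$. By (A1), both are good except with probability $O(e^{-cD/\sqrt\epsilon})$. For good values, $g''(t)=(\zeta+o(1))\epsilon\nu$ on $|t|\le2\rho$, so Lemma S2(b) applies. We choose $R$ so that $S/160\ge2\alpha'L_\nu$ for good $\nu$.

Note that $\Lambda_x'(0)=\mathbb EZ+x-n$ and that $|U_1|+|U_2|\le C\epsilon^2n=o(n\theta_0)$ for good values. Hence both the output and $Z$ have negligible mass outside the window $|y-\mathbb EZ|\le n\theta_0$.

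**A signed approximation.** Retain only good $\nu$, but use the possibly signed density $\Pi_SF_{\nu,x}$ for every $x$, with continuous Gaussian noise in step 4. Call the resulting signed density $\tilde f$. We have

$$F_{\nu,x}=F_{\nu,n}\,e^{(x-n)\chi},\qquad\chi(z)=a(\rho z)-\rho z=O(\epsilon^2),\qquad\|F_{\nu,n}\|\le e^{CD}.$$

So $\mathbb E\|\Pi_SF_{\nu,X}\|_1^2\le e^{CD}$. By Cauchy–Schwarz, the true output law differs negligibly from $\tilde f$ in variation norm. For a Poisson target the same holds with $\tilde f$ restricted to $\mathbb Z$, because Poisson summation shows that the normalizing sum in step 4 is $1+O(e^{-c\epsilon^2n})$.

Let $\pi_\nu(x)=e^{-x}x_+^\nu/\nu!$, and define

$$\Gamma_{\nu,t}=\mathbb E\big[\pi_\nu(X)e^{t(X-n)}F_{\nu,X}\big]\in\mathcal H.$$

Because $\Pi_S$ is linear and bounded,

$$\tilde\Phi(t):=\int e^{t(y-\mathbb EZ)}\tilde f(y)\,dy=\sum_{\nu\text{ good}}e^{\epsilon^2\nu t^2/2}\,\Psi_\nu(t)\int e^{tu/\rho}\,\Pi_S\Gamma_{\nu,t}(u)\,du.\tag{5}$$

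For $|t|\le2\tau\ell$, assumption (A2) gives

$$\Phi(t):=\mathbb Ee^{t(Z-\mathbb EZ)}=\sum_{\nu\text{ good}}e^{\epsilon^2\nu t^2/2}\,e^{vt^2/2+\kappa t^3/6}\,\Gamma_{\nu,t}(t/\rho)+O\big(e^{CD\ell^2-cD/\sqrt\epsilon}\big).\tag{6}$$

The error term bounds the contribution of bad $\nu$ by Cauchy–Schwarz, and is negligible.

Fix $y$ in the window and put $\theta=(y-\mathbb EZ)/n$. We invert (5) and (6) along the line $t=\theta+i\omega$. By (A1), for all $\omega$,

$$\|\Gamma_{\nu,t}\|\le e^{CD+0.6n\theta^2},\qquad\text{where }n\theta^2\le D\ell^{3/2}.\tag{7}$$

Each summand of (5) has modulus at most $e^{CD-\epsilon^2\nu\omega^2/2}\|\Gamma_{\nu,t}\|$.

**Frequencies $|\omega|\le\tau\ell$.** For fixed $t$ and $\nu$, consider

$$z\mapsto\Psi_\nu(\rho z)\int e^{zu}\,\Pi_S\Gamma_{\nu,t}(u)\,du-e^{v\rho^2z^2/2+\kappa\rho^3z^3/6}\,\Gamma_{\nu,t}(z).$$

On the unit disc this function is analytic and bounded by $e^{CD}\|\Gamma_{\nu,t}\|$. By step 2 and Lemma S2(a), it vanishes at $0$ to order greater than $2\alpha'L_\nu=(2\alpha''+o(1))L$. Apply the Schwarz lemma at $z=t/\rho$, where $|z|\le C\sqrt\epsilon\,\ell$. This gives

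$$|\tilde\Phi(t)-\Phi(t)|\le\epsilon^{(\alpha''-o(1))L}e^{0.6n\theta^2}.\tag{8}$$

**Frequencies $|\omega|>\tau\ell$.** Let $\omega_0$ be a small constant. The integral of $|\tilde\Phi|$ over $|\omega|\ge\omega_0$ is negligible, by (7) and the factor $e^{-\epsilon^2\nu\omega^2/2}$.

For $\tau\ell<|\omega|<\omega_0$, we use the fact that $\pi_\nu$ is a gamma density:

$$\pi_\nu(x)=\frac1{2\pi}\int e^{-i\xi x}(1-i\xi)^{-\nu-1}d\xi.$$

With $w=t+\chi(z)-i\xi$, it follows that

$$|\Gamma_{\nu,t}(z)|\le e^{CD}\int(1+\xi^2)^{-(\nu+1)/2}\,\big|\mathbb Ee^{w(X-n)}\big|\,d\xi.$$

If $|\xi|\le\tau\ell/2$, then $|\Im w|\ge\tau\ell/3$, $\Re w=o(\tau\ell)$ and $|w|\le2\omega_0$. By (A1), the expectation has modulus at most $e^{-cD\ell^2}$. On $|\xi|>\tau\ell/2$ its modulus is at most $e^{CD\ell^{3/2}}$, and the other factor has integral $O(e^{-cD\ell^2})$. So these frequencies also contribute negligibly.

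**The target.** Let $f_Z$ be the density or mass function of $Z$. In all three cases of (A4), the explicit transform satisfies

$$|\Phi(\theta+i\omega)|\le\Phi(\theta)e^{-cn\min(\omega^2,1)}$$

on the range of inversion, which is $|\omega|\le\pi$ in the Poisson case. The Gaussian transform has Gaussian decay. For the squared Gaussian, $\mathbb Ee^{tZ}=(1-st)^{-1/2}e^{nt/(1-st)}$ with $s=(1+\epsilon)/2$. Its $\omega$-derivative is $O(e^{-cn}|\omega|^{-3/2})\,\mathbb Ee^{\theta Z}$ for $|\omega|\ge1$, so one integration by parts controls the improper inversion integral.

In each case, the frequencies $|\omega|>\tau\ell$ contribute negligibly to $f_Z(y)$. The explicit densities and Stirling's formula also give

$$f_Z(y)\ge n^{-1}e^{-0.6n\theta^2}\quad\text{on the window}.\tag{9}$$

**Conclusion.** The inversion formula carries the factor $|e^{-t(y-\mathbb EZ)}|=e^{-n\theta^2}$. By (8), the density or mass function $f$ of the true output satisfies $|f-f_Z|\le\Delta_1+\Delta_2$ on the window, where

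$$\Delta_1=\epsilon^{(\alpha''-o(1))L}e^{-0.4n\theta^2}$$

and $\Delta_2$ has negligible total mass. This implies $(\sqrt f-\sqrt{f_Z})^2\le2\Delta_1^2/f_Z+2\Delta_2$. Integrate or sum over the window using (9), and add the negligible mass outside it. We obtain $H^2\le\epsilon^{(2\alpha''-o(1))L}\le\epsilon^{2\alpha L}$. ∎

### S4. Proof of Theorem 3.1

Write $\psi(t)=t/(1-st)$. The square of a $\mathcal N(\sqrt\gamma,s/2)$ variable has cumulant generating function $\gamma\psi(t)-\frac12\log(1-st)$.

**Forward kernel.** We include read-out noise for later use. Let $X=\mathrm{Poisson}(\gamma)+\mathcal N(\sigma^2,\sigma^2)$, so that $n=\gamma+\sigma^2$. Let $Z$ be the square of a $\mathcal N(\sqrt n,s/2)$ variable with $s=(1+\epsilon)/2$. Take

$$a=\log(1+\psi),\qquad b=\sigma^2(\psi-a-a^2/2)-\tfrac12\log(1-st).$$

Assumptions (A1)–(A4) hold, with $\Lambda_n''(0)=\epsilon n+O(1)$ and $\Lambda_n'''(0)=n/2+\sigma^2+o(n)$. Hence

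$$L=(4+o(1))\frac{\epsilon^3n^3}{(n+2\sigma^2)^2}.\tag{10}$$

Apply Lemma S3 and take the square root of the positive part of the output. The law of $\sqrt Z$ is within Hellinger distance $e^{-cn}$ of $\mathcal N(\sqrt n,s/2)$. For $\sigma=0$ this proves the forward case of part 1, since $4\alpha_*=\pi^2/24$.

**Reverse kernel.** Let $s=(1-\epsilon)/2$, let $X$ be the square of the Gaussian observation, and let $Z\sim\mathrm{Poisson}(\gamma)$. Then $n=\gamma+s/2$. Take

$$a=\frac{e^t-1}{1+s(e^t-1)},\qquad b=\tfrac12\log(1-sa).$$

Again (A1)–(A4) hold, with $\Lambda_n''(0)=\epsilon n+O(1)$ and $\Lambda_n'''(0)=-n/2+o(n)$. So $L=(4+o(1))\epsilon^3\gamma$, and Lemma S3 completes part 1.

**Lower bound.** Suppose that a kernel has error at most $\delta$ on $[\lambda,2\lambda]$, and put $n=(1+\epsilon)\lambda$. Normalize a count $Y$ as $Y-n$, and a Gaussian observation $G$ as $2\sqrt n(G-\sqrt n)$. Let $X$ and $Z$ now denote the normalized source and target. Let $Z'$ be the normalized output of the kernel, clipped to $[-n\theta_0,n\theta_0]$.

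For real $|t|\le\tau$, tilting the source law at $\gamma=n$ by $e^{-tX}$ gives the source law at another parameter $\gamma(t)\in[\lambda,2\lambda]$. In the forward direction $\gamma(t)=ne^{-t}$, and in the reverse direction $\gamma(t)=n(1-(1-\epsilon)t/2)^2$. Since the kernel does not depend on $\gamma$,

$$\Phi_1(t):=\mathbb E_ne^{t(Z'-X)}=\mathbb E_ne^{-tX}\;\mathbb E_{\gamma(t)}e^{tZ'}.$$

Define $\Phi_0(t)=\mathbb E_ne^{-tX}\,\mathbb E_{\gamma(t)}e^{tZ}$. In the two directions, $n^{-1}\log\Phi_0(t)$ equals respectively

$$e^{-t}-1+t+2t(e^{-t/2}-1)+\tfrac{1+\epsilon}2t^2\qquad\text{and}\qquad\tfrac{1-\epsilon}2t^2+\big(1-\tfrac{1-\epsilon}2t\big)^2(e^t-1)-t.$$

Both $\Phi_0$ and $\Phi_1$ are entire, and

$$\log\Phi_0(t)=\epsilon nt^2/2+\kappa t^3/6+O(n|t|^4),\qquad|\kappa|=(1/2+o(1))n.\tag{11}$$

On the complex disc $|t|\le\tau$, both functions are bounded by $e^{CD\ell^{3/4}}$, because $\tau n\theta_0=D\ell^{3/4}$. Under $\gamma(t)$, the target leaves the clipping interval with negligible probability. Hence, for real $|t|\le\tau$,

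$$|\Phi_1-\Phi_0|\le e^{CD\ell^{3/4}}\delta',\qquad\delta'=\min\{1,\ \delta+e^{-cD\ell^{3/2}}\}.$$

Fix a small $\zeta>0$. In each half of the disc, the semicircle has harmonic measure at most $\frac4\pi\arctan\zeta\le2\zeta$ at points with $|t|\le\zeta\tau$. The two-constants theorem gives

$$|\Phi_1-\Phi_0|\le e^{CD\ell^{3/4}}\delta'^{\,1-2\zeta}\qquad(|t|\le\zeta\tau).\tag{12}$$

We next remove the higher cumulants in (11). Fix $\alpha>\alpha_*$, and put $v=(1+\zeta)\epsilon n$ and $L=v^3/\kappa^2$. Let $\rho=R\epsilon$ and $S=\zeta\epsilon n\rho^2$, with $R$ fixed so that $S/160\ge2\alpha L$. By (11), Lemma S2(b) applies to

$$F(z)=e^{v\rho^2z^2/2+\kappa\rho^3z^3/6}\big/\Phi_0(\rho z).$$

Let $U$ be independent of everything else, with $\rho U$ having density $\Pi_SF$. Then $\Phi_0(t)\mathbb Ee^{tU}$ agrees with $e^{vt^2/2+\kappa t^3/6}$ through order $2\alpha L$. Also $|\mathbb Ee^{tU}|\le e^{CD}$ for $|t|\le\tau$.

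Put $u=\kappa(Z'-X+U)/v^2$. Apply Cauchy's estimate to $(\Phi_1-\Phi_0)\mathbb Ee^{tU}$ and use (12). For $j\le2\alpha L$ we have $j|\kappa|/(v^2\zeta\tau)\le C/\sqrt\epsilon$, so

$$\big|\mathbb E_nu^j-\mathcal L[u^j]\big|\le j!\Big(\frac{|\kappa|}{v^2\zeta\tau}\Big)^je^{CD\ell^{3/4}}\delta'^{\,1-2\zeta}\le\epsilon^{-\alpha L}e^{CD\ell^{3/4}}\delta'^{\,1-2\zeta}.$$

With $q$ from Lemma S1(b), we conclude that

$$1\le\mathbb E_nq(u)^2-\mathcal L[q^2]\le\epsilon^{-\alpha L-o(D)}\,\delta'^{\,1-2\zeta}.$$

Here $L=(4+o(1))(1+\zeta)^3\epsilon^3\lambda$, and the negligible term in $\delta'$ is too small to affect this bound. Taking $\alpha$ close to $\alpha_*$ and $\zeta$ small proves part 2. ∎

### S5. Proof of Theorem 3.2

**Part 1.** Let $\epsilon=s\epsilon_*$. Then $\epsilon\to0$, $\epsilon^3\lambda\to\infty$ and $\ell\sim\frac13\log(\lambda/\log N)$. Hence

$$\frac{\pi^2}{24}\epsilon^3\lambda\ell=\Big(\frac{s^3}2+o(1)\Big)\log N.\tag{13}$$

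If $s>1$, apply the kernel of Theorem 3.1 to each coordinate. The Hellinger error per coordinate is at most $N^{-1/2-c}$, so the total error is at most $N^{-c}$.

If $s<1$, the one-coordinate deficiency $\delta$ on $[\lambda,2\lambda]$ satisfies $N\delta^2\to\infty$. We compare Bayes risks, as is done in [10]. Le Cam's randomization criterion [18, 19] applies to dominated experiments on Polish spaces. It states that the deficiency is the supremum of the source Bayes risk minus the target Bayes risk, over finitely supported priors, finite action sets and losses in $[0,1]$.

Choose such a problem with target Bayes risk $r_0$ and source Bayes risk at least $r_0+\delta/2$. Draw the $\gamma_i$ independently from its prior, and apply the target's Bayes rule to each coordinate. For true target data, Hoeffding's inequality shows that the average loss is at most $r_0+\delta/6$ with probability at least $1-e^{-N\delta^2/18}$.

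Now apply the same rule to the output of an arbitrary kernel. Given the source data and the output, the $\gamma_i$ are independent and follow their one-coordinate posteriors. The losses are then conditionally independent, and each has conditional mean at least the minimal posterior risk of its coordinate. These minimal risks are i.i.d. in $[0,1]$, with mean at least $r_0+\delta/2$.

Two further applications of Hoeffding's inequality show that the average loss is at most $r_0+\delta/6$ with probability at most $2e^{-N\delta^2/18}$. Therefore

$$\delta_N^\pm\ge1-3e^{-N\delta^2/18}\to1.$$

**Part 2.** The errors $\delta_N^\pm$ are non-increasing in $\lambda$. They are also non-increasing in $\epsilon$, since Gaussian noise can be added. If $\lambda/\log N\to\infty$, apply part 1 with $\min(\lambda,\log^2N)$ in place of $\lambda$.

Otherwise $\lambda=O(\log N)$ along a subsequence. Given $\epsilon\to0$, choose $\lambda'\le\log^2N$ with $\lambda'/\log N\to\infty$ so slowly that its critical loss $\epsilon_*'$ is at least $2\epsilon$. Along the subsequence, $\delta_N^\pm(\lambda,\epsilon)\ge\delta_N^\pm(\lambda',\epsilon_*'/2)\to1$. ∎

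### S6. Proof of Theorem 3.3

By (13) with $s=4$, any instance of Lemma S3 with $L\ge(1/4-o(1))\epsilon^3\lambda$ has $\alpha_*L\ell\ge(2-o(1))\log N$. Taking $\alpha$ close to $\alpha_*$ gives Hellinger error at most $N^{-7/4}$ per coordinate, and at most $N^{-5/4}$ in total.

**Part 1.** Add $\sigma^2$ to each measurement and use the forward kernel of Section S4. Since $\sigma^2\le n$ and $n\ge\lambda$, equation (10) gives $L\ge(4/9-o(1))\epsilon^3\lambda$.

**Part 2.** Let $n_0=I/(2N)\ge\lambda$. By (1), $\gamma_i=n_0+[\boldsymbol{\mathcal B}(\boldsymbol M)]_i/(2\sqrt N)$. Hoeffding's inequality and the bound $\|\boldsymbol M\|_F\le I/\sqrt\lambda$ give

$$\mathbb P\Big(\max_i|\gamma_i-n_0|>\epsilon^{5/4}n_0\Big)\le2Ne^{-\epsilon^{5/2}\lambda/2}=o(1/N).$$

Condition on masks outside this event, and apply Lemma S3 with $n=\gamma_i$.

- From $\mathrm{Poisson}(n)$ to $\mathcal N(n,(1+\epsilon)n_0)$, take $a=\log(1+t)$ and $b=(1+\epsilon)n_0t^2/2$.
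- From $\mathcal N(n,(1-\epsilon)n_0)$ to $\mathrm{Poisson}(n)$, take $a=e^t-1$ and $b=-(1-\epsilon)n_0a^2/2$.

In both cases (A1)–(A4) hold with $|\Lambda_n'''(0)|=(2+o(1))n$, so $L=(1/4+o(1))\epsilon^3n_0$. Finally, the invertible map $z\mapsto2\sqrt N(z-n_0)$ takes $\mathcal N(\gamma_i,(1\pm\epsilon)n_0)$ to the law of $w_i^\pm$. ∎
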